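# Zeroth-order Optimization under Gaussian Smoothing with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many derivative-free methods descend on the Gaussian smoothing $f_\mu$ of the objective. Liu, Cheng, Hsieh and Tao sought a query complexity for such methods that is sublinear in the dimension $d$. We show that, for a given radius $\mu$, the optimal factor is $\sqrt d$. For Lipschitz non-convex finite sums, smooth or not, a two-point method with random signs finds an $\varepsilon$-stationary point of $f_\mu$ with $\tilde O(\sqrt d\,\mu^{-1}\varepsilon^{-4})$ function values. The best earlier non-smooth rate is $O(d\mu^{-1}\varepsilon^{-3})$. In high dimension, our rate is optimal up to logarithms among methods that query along fresh Gaussian directions. For arbitrary randomized algorithms, we prove a lower bound of nearly $\mu^{-1}\min\{d\varepsilon^{-3},\sqrt d\,\varepsilon^{-7/2}\}$. Thus recursive variance reduction is nearly optimal for $d\le1/\varepsilon$, and stationarity of $f_\mu$ is polynomially harder than Goldstein stationarity.

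## 1 Introduction

Black-box attacks and bandit problems give the optimizer function values but no gradients. In such problems the dimension often dominates the cost. We study

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nF(x,\xi_i),\tag{1.1}$$

where each $F(\cdot,\xi_i)$ is $L_0$-Lipschitz and has an $L_1$-Lipschitz gradient. The value $L_1=\infty$ denotes the non-smooth case. The usual stochastic zeroth-order oracle ($\mathcal{SZO}$) [2, 3] is

$$G_\mu(x,u,\xi)=\frac{F(x+\mu u,\xi)-F(x,\xi)}{\mu}\,u,\qquad u\sim N(0,I_d).\tag{1.2}$$

Its mean is the gradient of $f_\mu(x)=\mathbb E f(x+\mu u)$. The goal is a point $\hat x$ with

$$\mathbb E\|\nabla f_\mu(\hat x)\|\le\varepsilon.\tag{1.3}$$

Liu et al. [1] proposed the variance-reduced method SZVR-G and stated its complexity in two cases, with $B=\min\{n,\varepsilon^{-2}\}$. For smooth functions they take $\mu$ so small that (1.3) amounts to stationarity of $f$, and they state $O(\varepsilon^{-2}\max\{d^{2/3}B^{1/3},d^{1/3}B^{2/3}\})$. This bound cannot hold (Section 3.3.2). For non-smooth functions they take $\mu\asymp\varepsilon/(L_0\sqrt d)$ and state $O(d^{5/3}B^{1/3}\varepsilon^{-11/3})$. The best later bounds come from recursive variance reduction [4, 5, 7], and they are linear in $d$ at a given $\mu$. When is a sublinear factor possible, and how small can it be?

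Our contributions are as follows.

- We give an algorithm whose complexity is proportional to $\sqrt d/\mu$, for every $n$ and $L_1$. It uses two function values per step and stores no gradient estimate.
- We prove a matching high-dimensional lower bound for methods that query along fresh Gaussian directions.
- We prove a lower bound for all randomized algorithms, covering the smooth and non-smooth cases together. It shows that the exponent $1/2$ of $d$ is optimal.

### 1.1 Our results

Let $\Delta\ge f_\mu(0)-\inf f_\mu$. Our algorithm attains (1.3) with

$$O\!\left(1+\frac{\sqrt d\,L_0^3\Delta}{\mu\,\varepsilon^4}\log\frac{2L_0}{\varepsilon}\right)$$

function values.

**Table 1.** Non-smooth complexity for $L_0=\Delta=1$ and $n\ge\varepsilon^{-2}$. Logarithms are omitted, and the last row also omits an arbitrarily small power of $\varepsilon$. The lower bounds assume (3.2).

| Result | General $\mu$ | $\mu=\varepsilon/\sqrt d$, as in [1] |
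|---|---|---|
| SZVR-G, as stated in [1] | – | $d^{5/3}\varepsilon^{-13/3}$ |
| Recursive variance reduction [4, 7] | $d\mu^{-1}\varepsilon^{-3}$ | $d^{3/2}\varepsilon^{-4}$ |
| **Algorithm 1** | $\sqrt d\,\mu^{-1}\varepsilon^{-4}$ | $d\varepsilon^{-5}$ |
| **Lower bound**, Gaussian queries, $d\ge\varepsilon^{-4}$ | $\sqrt d\,\mu^{-1}\varepsilon^{-4}$ | $d\varepsilon^{-5}$ |
| **Lower bound**, all algorithms | $\mu^{-1}\min\{d\varepsilon^{-3},\sqrt d\,\varepsilon^{-7/2}\}$ | $\min\{d^{3/2}\varepsilon^{-4},d\varepsilon^{-9/2}\}$ |

**Smooth.** The upper bound holds unchanged when $L_1<\infty$. The lower bound acquires one more term, $dL_1\varepsilon^{-3}$, inside the minimum.

**What is not settled.** For unrestricted algorithms and $d>1/\varepsilon$, the two bounds differ by a factor of up to about $\varepsilon^{-1/2}$. In the non-smooth case we claim optimality in $\varepsilon$ only for $n\ge L_0^2/\varepsilon^2$.

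### 1.2 Other related work

For smoothing over a ball of radius $\delta$, Lin et al. [6] obtained $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$. Chen et al. [7] improved this to $O(d^{3/2}\delta^{-1}\varepsilon^{-3})$ using SPIDER [4]. The corresponding Gaussian radius is $\mu=\delta/\sqrt d$, which gives the second row of Table 1. Kornowski and Shamir [8] obtained $O(d\delta^{-1}\varepsilon^{-3})$ for the weaker Goldstein criterion, which accepts any short convex combination of gradients within distance $\delta$.

Assumed bounds on the Hessian trace are known to reduce the dimension factor [11, 12, 13]. Our analysis is similar in spirit, but the smoothing itself supplies the curvature bound. Moves of the form $x\pm\eta u$ also appear in the three-point method [14].

The closest lower bounds are those of Zhang et al. [10] on a ball and of Xia and Yuan [9] on $\mathbb R^d$. They give $\Omega(d\delta^{-1}\varepsilon^{-3})$ for Goldstein points in certain parameter ranges, which corresponds to $\sqrt d\,\mu^{-1}\varepsilon^{-3}$.

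Our construction uses the gates and soft projection of Carmon et al. [15]. As in [9], it separates a chain from a workspace and simulates the oracle by prefixes. Recursive hard instances appear in [9, 16], and a signal is spread over all components in [17]. The main new ingredient is a public potential whose minimizer computes a high-degree function of the hidden vectors.

Section 2 fixes the model. Section 3 presents the algorithm and the theorems, and Section 4 concludes. The proofs are in the appendices.

## 2 Preliminary

Norms are Euclidean. For a function $g$, write $g_\sigma(x)=\mathbb E g(x+\sigma u)$ with $u$ standard Gaussian. Let $[t]_M$ be the projection of $t$ onto $[-M,M]$. We assume $0<\varepsilon\le L_0$ and set

$$B=\min\{n,L_0^2/\varepsilon^2\}.$$

**Assumption 2.1.** Each $F(\cdot,\xi_i)$ is $L_0$-Lipschitz. If $L_1<\infty$, its gradient is $L_1$-Lipschitz. Moreover, $f_\mu(0)-\inf f_\mu\le\Delta$.

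**Definition 2.1.** A *query* $(x,i)$ returns the exact value $F(x,\xi_i)$. An algorithm may randomize, choose its queries adaptively, and output any point. Its cost $T_{\mathcal{SZO}}$ is its maximum number of queries. It *succeeds* if (1.3) holds on every instance satisfying Assumption 2.1.

**Definition 2.2.** A *Gaussian-query method* works in rounds. In each round it fixes finitely many centres $x_j$, indices $i_j$ and signs. A fresh $u\sim N(0,I_d)$ is then revealed, together with the values $F(x_j\pm\mu u,\xi_{i_j})$. Each value costs one query.

Definition 2.2 is the analogue of the batched oracle in [18]. It covers stochastic gradient descent and SPIDER with central Gaussian differences.

## 3 Stochastic zeroth-order via random signs with Gaussian smoothing

We use the central difference

$$\mathsf c(x,u,\xi)=\frac{F(x+\mu u,\xi)-F(x-\mu u,\xi)}{2\mu}.\tag{3.1}$$

The vector $\mathsf c\,u$ is the average of $G_\mu(x,u,\xi)$ and $G_\mu(x,-u,\xi)$. In our method $\mathsf c$ affects only the sign of the step. The symmetric part of a step is therefore exactly Gaussian, and it acts as a small increase of the smoothing radius. Its cost is $L_0\sqrt d\,\eta^2/\mu$, whereas the usual smoothness inequality charges order $L_0d\eta^2/\mu$.

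> **Algorithm 1.** Input: step $\eta\le\mu$, clipping level $M$, horizon $T$, and $x_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw $u_t\sim N(0,I_d)$ and a uniform index $i_t$. Compute $\mathsf c_t=\mathsf c(x_t,u_t,\xi_{i_t})$.
> 2. With probability $\frac12(1+[\mathsf c_t]_M/M)$, set $x_{t+1}=x_t-\eta u_t$. Otherwise set $x_{t+1}=x_t+\eta u_t$.
>
> Output a uniformly random point of $x_0,\dots,x_{T-1}$.

### 3.1 Convergence analysis

The next two theorems are proved in Appendix B.

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f_\mu(x_t)\|^2\le\frac{M\Delta}{\eta T}+\frac{3ML_0\sqrt d\,\eta}{\mu}+2L_0^2e^{-M^2/(4L_0^2)}.$$

**Theorem 3.2.** (a) Let $M=2L_0\sqrt{\log(6L_0^2/\varepsilon^2)}$ and $\eta=\mu\varepsilon^2/(9ML_0\sqrt d)$. Algorithm 1 attains $\mathbb E\|\nabla f_\mu(\hat x)\|^2\le\varepsilon^2$ with

$$T_{\mathcal{SZO}}=2\left\lceil\frac{108\sqrt d\,L_0^3\Delta}{\mu\varepsilon^4}\log\frac{6L_0^2}{\varepsilon^2}\right\rceil.$$

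(b) Let $\bar L=\min\{L_1,L_0/\mu\}$. A Gaussian-query version of SPIDER succeeds with $T_{\mathcal{SZO}}=O(dL_0^2\varepsilon^{-2}+dL_0\bar L\Delta\varepsilon^{-3})$.

Part (b) is the known rate of [4, 7], written for Gaussian smoothing and included for comparison.

### 3.2 Lower bound for Gaussian-query methods

Both lower bounds involve a length $\ell$. The hard instance forces roughly $dB$ queries for each decrease of $f_\mu$ by $\varepsilon\ell$. Given $\ell$, we require

$$\min\Big\{d,\ \frac{L_0}\varepsilon,\ \frac\Delta{\varepsilon\ell}\Big\}\ge C\Lambda^3,\qquad\text{where }\Lambda=\log\Big(3+\frac{dB\Delta}{\varepsilon\ell}\Big).\tag{3.2}$$

The proofs are in Appendix C.

**Theorem 3.3.** There are absolute constants $c,C>0$ such that the following holds. Let $L_1=\infty$ and $\ell=\mu\max\{d^{1/4},\sqrt{d/B}\}$. Under (3.2), every successful Gaussian-query method has

$$T_{\mathcal{SZO}}\ge\frac{c}{\Lambda^7}\cdot\frac{dB\Delta}{\varepsilon\ell}.$$

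For $n\ge L_0^2/\varepsilon^2$ and $d\ge L_0^4/\varepsilon^4$, this is $\tilde\Omega(\sqrt d\,L_0^3\Delta/(\mu\varepsilon^4))$. It matches Theorem 3.2(a) in every parameter.

### 3.3 Lower bound for all algorithms

**Theorem 3.4.** For each integer $p\ge2$ there are $c,C>0$, depending only on $p$, such that the following holds. Let

$$\ell=\max\Big\{\frac{\varepsilon\sqrt B}{L_1},\ \mu,\ \frac{\mu\sqrt d}{B^{1/4}}\Big\}.$$

Under (3.2), every successful algorithm has

$$T_{\mathcal{SZO}}\ge\frac{c}{\Lambda^7}\cdot\frac{dB\Delta}{\varepsilon\ell}\cdot\max\Big\{1,\frac{\mu\sqrt d}{\ell}\Big\}^{-2/p}.$$

The difficulty is that $f_\mu$ is determined by values at distance about $\mu\sqrt d$, which may far exceed $\ell$. An unrestricted algorithm can use that whole distance to open a gate while knowing very little about the hidden direction. We therefore make the gate test a $p$-linear function of $p$ hidden vectors. Correlation $\delta$ with each vector then gives correlation only $O(\delta^p)$ with the tested direction.

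#### 3.3.1 Non-smooth function

Take $L_0=\Delta=1$, $L_1=\infty$ and $n\ge\varepsilon^{-2}$.

- For $d\le1/\varepsilon$, the lower bound is $\tilde\Omega(d^{1-1/p}\mu^{-1}\varepsilon^{-3})$. Recursive variance reduction is thus nearly optimal.
- For $d\ge1/\varepsilon$, it is $\tilde\Omega(\sqrt d\,\mu^{-1}\varepsilon^{-7/2+1/p})$. This excludes every bound $d^{a}\mu^{-1}\mathrm{poly}(1/\varepsilon)$ with $a<1/2$. For $p\ge3$ it also shows that the Goldstein rate of [8] is unattainable for (1.3).
- For $d\gg\varepsilon^{-2}$, Algorithm 1 improves on recursive variance reduction by the factor $\varepsilon\sqrt d$, up to a logarithm.

#### 3.3.2 Smooth function

Algorithm 1 improves on Theorem 3.2(b) when $\mu\sqrt d\gg L_0^2/(\bar L\varepsilon)$.

If instead $\mu\le\varepsilon/(2L_1\sqrt d)$, then $\|\nabla f_\mu-\nabla f\|\le\varepsilon/2$, and Theorem 3.4 gives $\tilde\Omega(d\sqrt B\,L_1\Delta/\varepsilon^2)$. No sublinear factor is possible at such radii, contrary to [1, Theorem 3.2]. For $n=1$ this also follows from [9]. Equation (3.3) of [1] averages over the stored directions as though the current iterate were independent of them, although the iterate has moved in their span.

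## 4 Conclusion

At a given smoothing radius, the optimal dimension factor for finding stationary points of $f_\mu$ is $\sqrt d$. Algorithm 1 attains it, and in high dimension it is optimal up to logarithms among Gaussian-query methods. For unrestricted algorithms, the accompanying exponent of $1/\varepsilon$ lies between $7/2$ and $4$. Its exact value remains open.

## References

[1] L. Liu, M. Cheng, C.-J. Hsieh, D. Tao. Stochastic zeroth-order optimization via variance reduction method. arXiv:1805.11811, 2018.

[2] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[3] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

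[5] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

[6] T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[7] L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.

[8] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[9] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[10] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

[11] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

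[12] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

[13] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[14] E. H. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.

[15] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[16] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

[17] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[18] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

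[19] V. H. de la Peña, M. J. Klass, T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.

## Appendix A. Technical lemmas

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $p$.

**Lemma A.1.** Let $\phi:\mathbb R^d\to\mathbb R$ be odd and $L$-Lipschitz. Then

$$\mathbb E\phi(u)^2\le L^2,\qquad\mathbb P(|\phi(u)|>t)\le2e^{-t^2/(2L^2)},\qquad\mathbb E\|\phi(u)u\|^2\le6dL^2.$$

*Proof.* Since $\mathbb E\phi=0$, the first two claims are the Gaussian Poincaré and concentration inequalities. The third follows from integration by parts:

$$\mathbb E[\phi^2\|u\|^2]=d\,\mathbb E\phi^2+2\mathbb E[\phi\langle u,\nabla\phi\rangle]\le dL^2+\tfrac12\mathbb E[\phi^2\|u\|^2]+2L^2.\qquad\square$$

**Lemma A.2.** Let $y\in\mathbb R^D$ and $Z=\|y+\sigma u\|^2$. Let $Z^+=Z+\sigma^2\|u'\|^2$, where $u'\sim N(0,I_2)$ is independent of $u$. Then

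$$\mathbb P(|Z-\|y\|^2-\sigma^2D|>t)\le C\exp\Big(-\frac{ct}{\sigma\|y\|+\sigma^2\sqrt D}\Big).$$

The same holds for $Z^+$ with $D+2$ in place of $D$. For bounded measurable $\varphi$,

$$\mathbb E[\varphi(Z)(y+\sigma u)]=y\,\mathbb E\varphi(Z^+).$$

*Proof.* The deviation equals $2\sigma\langle y,u\rangle+\sigma^2(\|u\|^2-D)$, so Gaussian and chi-square tails give the first claim. For $\varphi(t)=e^{-at}$ with $a\ge0$, both sides of the identity equal

$$y\,(1+2a\sigma^2)^{-D/2-1}\exp\big(-a\|y\|^2/(1+2a\sigma^2)\big).$$

Uniqueness of Laplace transforms gives the general case. $\square$

**Lemma A.3.** For all large $r$ there is a bilinear map $\mathcal T:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ such that, for all $x,y$,

$$\|\mathcal T(x,y)\|\le C\|x\|\|y\|,\qquad\|\mathcal T(x,\cdot)\|_F\ge\tfrac12\sqrt r\,\|x\|.$$

*Proof.* Take independent $N(0,1/r)$ coefficients. For fixed unit vectors, $\langle e,\mathcal T(x,y)\rangle\sim N(0,1/r)$. A union bound over three $1/6$-nets of the sphere gives the first property with probability tending to one. The second concerns the least singular value of an $r^2\times r$ matrix with $N(0,1/r)$ entries. By the standard Gaussian matrix bound, this value is at least $(r-2\sqrt r)/\sqrt r$ with probability at least $1-e^{-r/2}$. $\square$

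Fix such a $\mathcal T$. For $b^1,\dots,b^p\in\mathbb R^r$, define

$$h_1=b^1,\qquad h_j=\mathcal T(h_{j-1},b^j),\qquad h(b^1,\dots,b^p)=h_p.\tag{A.1}$$

The map $h$ is multilinear, and $\|h\|\le C\prod_j\|b^j\|$.

**Lemma A.4.** Let $a_i^j\sim N(0,I_r/r)$ be independent for $i\le m$ and $j\le p$, and let $b^j=m^{-1/2}\sum_ia_i^j$. A *measurement* selects $i$ and $y^1,\dots,y^p$, and returns the $p$ numbers $\langle a_i^j,y^j\rangle$.

Let $0<\delta\le1$. Suppose a randomized procedure makes $Q\le\delta^2rm/4$ adaptive measurements and outputs $q$ with $\|q\|\le1$. Then

$$\mathbb P\big(\langle h(b^1,\dots,b^p),q\rangle>C\delta^p\big)\le Ce^{-c\delta^{2p}r}.$$

*Proof.* Fix the procedure's random bits. By induction on the measurements, the $a_i^j$ are independent given the transcript. Each is known on the span of its measurement vectors and keeps its original Gaussian law on the orthogonal complement. Hence the $b^j$ are conditionally independent Gaussians, with means $\hat b^j$ and covariances at most $I/r$.

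Fix $j$, and orthonormalize the measurement vectors separately for each $i$. Then $\hat b^j=m^{-1/2}\sum_tX_te_t$, where $e_t$ is a predictable unit or zero vector and $X_t$ is conditionally $N(0,1/r)$. The matrix $\Sigma=(mr)^{-1}\sum_te_te_t^\top$ satisfies $\Sigma\preceq I/r$ and $r\operatorname{tr}\Sigma\le Q/m$. For every $\theta$,

$$\mathbb E\exp\big(\langle\theta,\hat b^j\rangle-\tfrac12\theta^\top\Sigma\theta\big)=1.$$

Following the method of mixtures [19], integrate over $\theta\sim N(0,rI)$:

$$\mathbb E\Big[\det(I+r\Sigma)^{-1/2}\exp\big(\tfrac12\langle\hat b^j,(\Sigma+I/r)^{-1}\hat b^j\rangle\big)\Big]=1.$$

Thus $\mathbb E e^{r\|\hat b^j\|^2/4}\le e^{Q/(2m)}$, and $\mathbb P(\|\hat b^j\|>\delta)\le e^{-\delta^2r/8}$. Also $\mathbb P(\|b^j\|>2)\le e^{-cr}$. By multilinearity,

$$h(b)=h(\hat b)+\sum_{j=1}^ph(\hat b^1,\dots,\hat b^{j-1},\,b^j-\hat b^j,\,b^{j+1},\dots,b^p).$$

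Outside the exceptional events, $\|h(\hat b)\|\le C\delta^p$. Condition on the transcript and on $b^{j+1},\dots,b^p$. The inner product of the $j$th summand with $q$ is then a centred Gaussian. Its variance is at most $C/r$ whenever the other arguments have norm at most $2$. In that case it exceeds $\delta^p$ with probability at most $e^{-c\delta^{2p}r}$. A union bound finishes the proof. $\square$

## Appendix B. Convergence proof

### B.1 Convergence analysis

*Proof of Theorem 3.1.* Let $\mu'=\sqrt{\mu^2-\eta^2}$ and $g=f_{\mu'}$. Then $g_\eta=f_\mu$. Using the same Gaussian vector in both smoothings gives

$$|f_\mu-g|\le L_0\sqrt d\,(\mu-\mu')\le L_0\sqrt d\,\eta^2/\mu.\tag{B.1}$$

Condition on $x_t=x$, and set $\psi(u)=\frac12(g(x+\eta u)-g(x-\eta u))$. Averaging first over the sign gives

$$\mathbb E g(x_{t+1})=f_\mu(x)-\frac1M\,\mathbb E\big[[\mathsf c_t]_M\,\psi(u_t)\big].\tag{B.2}$$

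Let $\phi(u)=\mathbb E_\xi\mathsf c(x,u,\xi)$ and $a=\eta/\mu$. Then

$$\psi(u)=\mu\,\mathbb E_{u'}\phi\big(au+\sqrt{1-a^2}\,u'\big).$$

This Ornstein–Uhlenbeck average multiplies the degree-$k$ Hermite component $\phi_k$ by $a^k$. The linear component is $\phi_1(u)=\langle\nabla f_\mu(x),u\rangle$. By orthogonality,

$$\mathbb E[\mathsf c_t\psi(u_t)]=\mu\sum_ka^k\,\mathbb E\phi_k^2\ge\eta\|\nabla f_\mu(x)\|^2.$$

As functions of $u$, both $\mathsf c(x,u,\xi)$ and $\psi(u)/\eta$ are odd and $L_0$-Lipschitz. Lemma A.1 gives $\mathbb E\psi^2\le\eta^2L_0^2$ and

$$\mathbb E(\mathsf c_t-[\mathsf c_t]_M)^2\le\int_0^\infty4s\,e^{-(M+s)^2/(2L_0^2)}\,ds\le4L_0^2e^{-M^2/(2L_0^2)}.$$

By Cauchy–Schwarz, (B.1) and (B.2),

$$\mathbb E g(x_{t+1})\le g(x)+\frac{L_0\sqrt d\,\eta^2}{\mu}-\frac\eta M\Big(\|\nabla f_\mu(x)\|^2-2L_0^2e^{-M^2/(4L_0^2)}\Big).$$

Sum over $t$, and use $g(0)-\inf g\le\Delta+2L_0\sqrt d\,\eta^2/\mu$, which follows from (B.1). $\square$

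### B.2 Complexity analysis

*Proof of Theorem 3.2.* (a) With $T=\lceil3M\Delta/(\eta\varepsilon^2)\rceil$, each term in Theorem 3.1 is at most $\varepsilon^2/3$.

(b) Put $\bar G(x)=\mathsf c(x,u,\xi)u$. Its mean $\nabla f_\mu$ is $\bar L$-Lipschitz. The difference $\mathsf c(x,\cdot,\xi)-\mathsf c(x',\cdot,\xi)$ is odd and bounded by $L_0\|x-x'\|/\mu$. It is also $L_1\|x-x'\|$-Lipschitz when $L_1<\infty$. With Lemma A.1, this gives

$$\mathbb E\|\bar G(x)\|^2\le6dL_0^2,\qquad\mathbb E\|\bar G(x)-\bar G(x')\|^2\le6d\bar L^2\|x-x'\|^2.$$

Let $q=\lceil L_0/\varepsilon\rceil$ and $\eta=\varepsilon/\bar L$. Every $q$ steps, let $v_t$ be the average of $dq^2$ fresh copies of $\bar G(x_t)$. At other steps, add to $v_{t-1}$ the average of $dq$ fresh copies of $\bar G(x_t)-\bar G(x_{t-1})$. Move a distance $\eta$ along $-v_t$.

The errors have martingale increments, so $\mathbb E\|v_t-\nabla f_\mu(x_t)\|^2\le12\varepsilon^2$. Smoothness gives

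$$f_\mu(x_{t+1})\le f_\mu(x_t)-\eta\|\nabla f_\mu(x_t)\|+2\eta\|v_t-\nabla f_\mu(x_t)\|+\bar L\eta^2/2.$$

After $\lceil\bar L\Delta/\varepsilon^2\rceil$ steps, a random iterate has expected gradient norm at most $9\varepsilon$. The cost is $O(dq^2+dq\bar L\Delta/\varepsilon^2)$. Replace $\varepsilon$ by $\varepsilon/9$. $\square$

## Appendix C. Lower bound proof

We build a normalized instance with smoothing radius $\sigma$ and rescale it at the end. Its variables are a workspace $y\in\mathbb R^D$ and control blocks $z=(z_1,\dots,z_{2J})$, with $z_k\in\mathbb R^{r_0}$.

### C.1 Chain tool

The chain makes $2^J$ tasks use the same workspace in succession. Take a tree whose leaves have height $0$ and whose root has height $2J$. A node of odd height has a left and a right child. A node of positive even height has only a left child. Order the nodes recursively: left subtree, node, right subtree. There are $2^J$ leaves, and the root comes last.

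Let $R_k=2^{k/2}$, and let $H_0>0$ be a constant. Set $H_k=2H_{k-1}+4R_k$ for odd $k$ and $H_k=H_{k-1}+4R_k$ for even $k$. Then $H_k\le C(k+1)R_k$. Each internal node $w$ of height $k$ carries a unit vector $e_w\in\mathbb R^{r_0}$. Put

$$q_k=\frac{z_k}{\sqrt{R_k^2+\|z_k\|^2}},\qquad s_w=\langle e_w,q_k\rangle,\qquad A(z)=\sum_k\sqrt{R_k^2+\|z_k\|^2}.$$

Let $\zeta,\alpha,\beta$ be nondecreasing $C^\infty$ functions that rise from $0$ to $1$ on $[\frac18,\frac14]$, $[\frac14,\frac38]$ and $[\frac38,\frac12]$, respectively.

Each leaf $v$ carries a smooth *tilt* $\phi_v(y)$ and a smooth *gate* $\Gamma_v(y)\in[0,1]$. Set $g_v=-H_0/2-\phi_v$. At an internal node $w$ of height $k$, denote the left and right children by $-$ and $+$. If there is no right child, put $g_+=0$ and $\Gamma_+=1$. With $\zeta,\alpha,\beta$ evaluated at $s_w$, define

$$\begin{aligned}\omega_w&=\zeta+(1-\zeta)\Gamma_-,\qquad\Gamma_w=\beta\,\Gamma_+,\\ g_w&=(1-\alpha)g_--\alpha H_{k-1}+\beta g_+-2R_k(1+s_w)\omega_w.\end{aligned}\tag{C.1}$$

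The *chain* is $g=g_{\rm root}$. A point *triggers* an internal node $w$ if $s_w>1/8$, and it triggers a leaf $v$ if $\Gamma_v>0$.

**Lemma C.1.**

(a) There are functions $g_\circ,\pi_v,\tilde\pi_v$ of $z$, independent of the tilts and leaf gates, such that

$$g=g_\circ(z)-\sum_{v\text{ leaf}}\big[\pi_v(z)\phi_v(y)+\tilde\pi_v(z)\Gamma_v(y)\big].$$

Here $0\le\pi_v\le1$ and $0\le\tilde\pi_v\le8$, and their first two derivatives are $O(1)$. At each $z$, all but at most one $\pi_v$ and two $\tilde\pi_v$ vanish together with their derivatives. Moreover, $\|\nabla g_\circ\|\le CJ^2$ and $\|\nabla^2g_\circ\|\le C$.

(b) Let $V(y)$ be smooth and $0<c_0\le1/4$. Suppose that at a point $y$ every leaf satisfies $|\phi_v(y)|\le H_0/2$ and

$$\Gamma_v(y)<1\ \Longrightarrow\ \|\nabla(V-\phi_v-t\Gamma_v)(y)\|\ge c_0\quad\text{for all }t\ge0.\tag{C.2}$$

Then $-H_{2J}\le g(y,z)\le0$ for all $z$. If $(y,z)$ does not trigger the root, then $\|\nabla(V+A+g)(y,z)\|\ge c_0$.

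(c) To *truncate at a leaf* $v$, replace by zero its gate and all vectors, tilts and leaf gates belonging to later nodes. If a point triggers neither $v$ nor any later node, truncation does not change $g$ at that point.

*Proof.* Unrolling (C.1) gives $g=-\sum_w\pi_w\theta_w$. Here $\theta_v=H_0/2+\phi_v$ at a leaf, and $\theta_w=\alpha H_{k-1}+2R_k(1+s_w)\omega_w$ at an internal node. The weight $\pi_w$ has one factor for each proper ancestor. That factor is $1-\alpha$ if $w$ is in the ancestor's left subtree, and $\beta$ otherwise.

(a) Since $(1-\alpha)\beta=0$, at most one $\pi_w$ is nonzero at each height. A vanishing factor vanishes with all its derivatives. Leaf gates occur only in the $\theta_w$ of heights $1$ and $2$. They occur affinely, with coefficients in $[0,4R_2]=[0,8]$. This gives the representation.

The first two derivatives of $q_k$ are $O(R_k^{-1})$ and $O(R_k^{-2})$, and $\sum_{j\ge k}R_j^{-1}=O(R_k^{-1})$. This bounds the derivatives of the weights. A height-$k$ term of $g_\circ$ has size $O(H_k)$ and involves only blocks $j\ge k-2$. Its gradient is therefore $O(H_k/R_k)$ and its Hessian is $O(H_k/R_k^2)$. Sum over $k$.

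(b) Induction gives $-H_k\le g_w\le0$ at height $k$. We also prove the following by induction: if $\Gamma_w<1$ and $t\ge0$, then the gradient of $V+A+g_w-t\Gamma_w$ in $(y,z_1,\dots,z_k)$ has norm at least $c_0$. At leaves this is (C.2). At an internal node there are three cases.

- If $s_w\ge1/2$, then $\Gamma_+<1$. Also $g_w-t\Gamma_w$ equals $g_+-t\Gamma_+$ plus a function of $z_k$. Use the right child.
- If $\omega_w<1$, then $\Gamma_-<1$ and $\alpha=\beta=0$. For fixed $z_k$, the function equals $g_--t'\Gamma_-$ plus a constant, with $t'\ge0$. Use the left child.
- Otherwise $s=s_w<1/2$ and $\omega_w=1$. Then
$$\partial_s(g_w-t\Gamma_w)\le-\alpha'(g_-+H_{k-1})+\beta'(g_+-t\Gamma_+)-2R_k\le-2R_k.$$

In the last case, put $\varrho=\sqrt{1-\|q_k\|^2}$. Since $\nabla s=(\varrho/R_k)(e_w-sq_k)$, the gradient in $z_k$ is $X=q_k-\lambda(e_w-sq_k)$ for some $\lambda\ge2\varrho$. We have

$$-\langle X,e_w\rangle=-s+\lambda(1-s^2),\qquad\langle X,q_k\rangle=1-\varrho^2-\lambda s\varrho^2.$$

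If $s\le-1/2$ or $\lambda\ge1$, the first expression is at least $1/4$. Otherwise $\varrho<1/2$, and the second is at least $5/8$. Thus $\|X\|\ge1/4$, which completes the induction. An untriggered root has $\Gamma_{\rm root}=0$, so (b) follows with $t=0$.

(c) Let $w$ come after $v$. If $w$ is a leaf, its predecessor is an untriggered ancestor whose right subtree contains $w$. Hence $\pi_w=0$. If $w$ is internal, its predecessor is the last node of its left subtree. That node is untriggered, so $\Gamma_-=0$. Since $w$ is also untriggered, $\theta_w=0$. Both statements hold before and after truncation.

The remaining terms involve the altered data only through factors $1-\alpha$ of later ancestors. These factors equal $1$ in both functions. $\square$

### C.2 Parameters analysis

Let $m\le n$, $r$ and $J$ be positive integers. Let $D=(2p-1)r$ and $\Lambda\ge\max\{1,\log(2^Jmr)\}$. For a small constant $\iota>0$, assume

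$$r\ge\Lambda/\iota,\qquad r_0=\lceil\Lambda/\iota\rceil,\qquad\sigma\le\iota/\Lambda.\tag{C.3}$$

We treat two cases together.

- **Case I (all algorithms).** Here $p\ge2$ and $\sigma^2(D+2)\le\sqrt m$. Put $\rho=\max\{1,\sigma\sqrt D\}$.
- **Case II (Gaussian queries).** Here $p=1$, $\sigma^2(D+2)\le m$ and $\sigma^2\sqrt D\le\iota/\Lambda$. Put $\rho=1$.

The constants $\gamma,\kappa,c_0,C_0,C_1,\iota$ are chosen in this order, with $C_0\ge2$. Until the final rescaling, $c$ and $C$ do not depend on $\iota$. We write $o(1)$ for quantities that tend to zero with $\iota$, uniformly in the other parameters.

Call an event *rare* if its probability is at most $Ce^{-c\Lambda/\iota}$. Such a probability remains $o(1)$ after multiplication by any fixed power of $2^Jmr$.

### C.3 The hard instance

Write $y=(y^1,\dots,y^p,\bar y^2,\dots,\bar y^p)$ with blocks in $\mathbb R^r$, and let $\bar y^1$ mean $y^1$. Embed $b=(b^1,\dots,b^p)$ in the first $p$ blocks. Embed $h=h(b)$ from (A.1) in the block $\bar y^p$.

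In Case II, put $V(y)=\|y\|^2/2$. In Case I, put

$$P(y)=\sum_{j=2}^p\langle\bar y^j,\mathcal T(\bar y^{j-1},y^j)\rangle,\qquad V(y)=\tfrac12\|y\|^2+\tfrac14\|y\|^4-\gamma P(y).$$

Every monomial of $P$ involves three distinct coordinates, so $P_\sigma=P$.

**Lemma C.2.** For every sufficiently small $\gamma>0$, there are $\kappa>0$ and $c_0\in(0,1/4]$ with the following property. If $\|b^j\|\le2$ for all $j$, $\|h\|\ge4^{-p}$ and $\langle h,y\rangle\le2\kappa$, then

$$\|\nabla V(y)-b-th\|\ge c_0\qquad\text{for all }t\ge0.$$

*Proof.* In Case I, $\nabla^2V\succeq(1+\|y\|^2-C\gamma\|y\|)I\succeq I/2$. So in both cases $\nabla V(y_*)=b$ has a unique solution, and $\|y_*\|\le2\|b\|$. We claim that $\langle h,y_*\rangle\ge3\kappa$ for a constant $\kappa>0$. In Case II this holds because $y_*=b=h$.

In Case I, $\lambda y_*=b+\gamma\nabla P(y_*)$ with $\lambda=1+\|y_*\|^2\in[1,C]$. Thus $y_*^j=b^j/\lambda+O(\gamma)$. For $j\ge2$, with $\bar y_*^{p+1}=0$,

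$$\lambda\bar y_*^j=\gamma\,\mathcal T(\bar y_*^{j-1},y_*^j)+O(\gamma\|\bar y_*^{j+1}\|).$$

Downward induction gives $\|\bar y_*^j\|\le C\gamma\|\bar y_*^{j-1}\|$, so $\bar y_*^j=O(\gamma^{j-1})$. Upward induction then gives

$$\bar y_*^j=\gamma^{j-1}\lambda^{1-2j}h_j+O(\gamma^j).$$

These implied constants do not depend on $\gamma$. Taking $j=p$ and $\gamma$ small proves the claim.

Now $\langle h,y_*-y\rangle\ge\kappa$, so strong convexity gives

$$\langle\nabla V(y)-b-th,\ y-y_*\rangle\ge\tfrac12\|y-y_*\|^2.$$

The norm in the statement is therefore at least $\|y-y_*\|/2\ge\kappa/(2\|h\|)$, and $\|h\|\le C$. $\square$

Next we construct a Lipschitz function whose smoothing imitates $V$. Let $\chi$ be a nonincreasing $C^\infty$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\partial_{\rm rad}$ for the derivative in the direction $y/\|y\|$.

**Lemma C.3.** There is a deterministic $U:\mathbb R^D\to\mathbb R$ such that:

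(a) $U$ and $\nabla U$ are $C\sqrt m$-Lipschitz;

(b) $\nabla U_\sigma(y)=\nabla V(y)+o(1)$ for $\|y\|\le C_0$;

(c) $\partial_{\rm rad}U_\sigma(y)\ge\frac12\min\{\|y\|,C_0\sqrt m\}-1$ for $y\ne0$.

*Proof.* Let $U^0$ be the radial function with $\nabla U^0(y)=\min\{1,2C_0\sqrt m/\|y\|\}\,y$. By Lemma A.2,

$$\nabla U^0_\sigma(y)=y\,\mathbb E\min\{1,2C_0\sqrt{m/Z^+}\}.$$

Outside a rare event, $\sqrt{Z^+}\le\|y\|+2\sqrt m$. Hence $\nabla U^0_\sigma(y)=(1-o(1))y$ for $\|y\|\le C_0\sqrt m$. For larger $y$, the radial derivative is at least $(1-o(1))C_0\sqrt m$. In Case II, take $U=U^0$.

In Case I, put $S=2C_0^2m^{1/4}$ and $t_0=\sigma^2(D+2)\le S^2$. Take $U=U^0+U^1+U^2$, where

$$\nabla U^1(y)=\varphi(\|y\|^2)y,\qquad\varphi(t)=[t-t_0]_S\min\{1,2S/\sqrt t\},$$

$$U^2(y)=-\gamma P(y)\,\chi\big(\|y\|^2/(4S^2)\big).$$

We have $\|\nabla U^1\|\le2S^2$ and $|\varphi|+2t|\varphi'|\le CS^2$. The second bound holds because the clipped factor is constant for $t\ge2S^2$. For small $\gamma$, independent of $C_0$,

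$$\|\nabla U^2\|\le S^2/2,\qquad\|\nabla^2U^2\|\le CS,\qquad\gamma\|\nabla P(y)\|\le\|y\|^2/4.$$

This proves (a). Write $Z^+=t_0+\|y\|^2+X$, so that $\mathbb EX=0$. Lemma A.2 gives

$$\mathbb P(|X|>t)\le C\exp\big(-ct/(\sigma(S+\|y\|))\big).$$

Suppose first that $\|y\|\le S$. The event $|X|>S/4$ is rare, so by Cauchy–Schwarz it contributes $o(1)$ to each expectation below. Outside it, $Z\le Z^+\le4S^2$. In particular $\nabla U^2_\sigma=-\gamma\nabla P+o(1)$.

- If $\|y\|^2\le S/2$, then $\varphi(Z^+)=\|y\|^2+X$ outside the rare event. Hence $\nabla U^1_\sigma(y)=\|y\|^2y+o(1)$. This proves (b).
- If $S/2<\|y\|^2\le S^2$, then $\varphi(Z^+)\ge S/4$ outside the rare event. Hence $\partial_{\rm rad}U^1_\sigma\ge\|y\|^2/4-o(1)$.

In both ranges, $\partial_{\rm rad}(U^1+U^2)_\sigma\ge-1$.

Now suppose that $\|y\|>S$. Except with probability $Ce^{-c\|y\|/\sigma}$, we have $|X|\le\|y\|^2/2$, and then $\varphi(Z^+)\ge S^2/\|y\|$. Since $\varphi\ge-S$ everywhere, it follows that $\partial_{\rm rad}U^1_\sigma\ge S^2/2\ge\|\nabla U^2_\sigma\|$. This proves (c). $\square$

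We can now define the random instance. Choose the vectors $e_w$ independently and uniformly on the unit sphere. Give each leaf $v$ an independent family $a_{v,i}=(a_{v,i}^1,\dots,a_{v,i}^p)$, $i\le m$, as in Lemma A.4, embedded in the first $p$ blocks. Put $b_v=m^{-1/2}\sum_ia_{v,i}$ and $h_v=h(b_v)$.

Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $|\psi''|\le1$ and $|\psi|\le C\Lambda$. Require $\psi(t)=t$ for $|t|\le4\sqrt p\,C_1\Lambda$. Set $H_0=4\sqrt p\,C_0$ and $W=2C_0^2\rho^2$, and define

$$\phi_{v,i}(y)=\sqrt m\,\psi(\langle a_{v,i},y\rangle),\qquad\phi_v=\frac1m\sum_i\phi_{v,i},$$

$$\Gamma_v^*(y)=1-\chi\Big(\frac{\langle h_v,y\rangle}\kappa\Big),\qquad\Gamma_v(y)=\Gamma_v^*(y)\,\chi\Big(\frac{\|y\|^2-\sigma^2D}{W}\Big).$$

Split the $n$ indices into $m$ groups of sizes $n_i\ge n/(2m)$. Every component in group $i$ is $U+A$ plus the chain with tilts $\frac n{mn_i}\phi_{v,i}$ and gates $\Gamma_v$. By Lemma C.1(a), the average $f$ is $U+A$ plus the chain with tilts $\phi_v$ and gates $\Gamma_v$.

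**Lemma C.4.** With probability $1-o(1)$, the following hold.

(a) Every component is $C\Lambda^2\sqrt m$-Lipschitz. In Case I, its gradient is $C\Lambda\sqrt m$-Lipschitz.

(b) $f_\sigma(0)-\inf f_\sigma\le CJ2^J$.

(c) $\|\nabla f_\sigma\|\ge c_0/2$ at every point that does not trigger the root.

*Proof.* **Typical leaves.** Gaussian concentration gives $\|a_{v,i}\|\le2\sqrt p$ and $1/2\le\|b_v^j\|\le2$ outside rare events. Given $h_{j-1}$, Lemma A.3 shows that $\|h_j\|$ has second moment at least $\|h_{j-1}\|^2/4$ and is $C\|h_{j-1}\|$-Lipschitz in $b^j$. Thus $\|h_j\|\ge\|h_{j-1}\|/4$ outside a rare event, and so $\|h_v\|\ge4^{-p}$.

We also claim that, outside a rare event,

$$\|\nabla(\phi_v)_\sigma(y)\|\le C\Lambda\qquad\text{for all }\|y\|\le C_0\sqrt m,\tag{C.4}$$

with $C$ independent of $C_1$. Indeed,

$$\nabla(\phi_v)_\sigma(y)=m^{-1/2}\sum_i\mathbb E_u[\psi'(\langle a_{v,i},y+\sigma u\rangle)]\,a_{v,i}.$$

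Fix $y$ and a unit vector $e$. Since $\psi'$ is even, the inner products of the summands with $e$ are independent and symmetric. They are dominated in absolute value by Gaussians of variance at most $1/r$. Hence

$$\mathbb P(\langle\nabla(\phi_v)_\sigma(y),e\rangle>t)\le e^{-rt^2/2}.$$

When all $\|a_{v,i}\|\le2\sqrt p$, this gradient is $4p\sqrt m$-Lipschitz. Take an $m^{-1/2}$-net for $y$ and a $1/2$-net for $e$. There are at most $(15C_0m)^D$ pairs, so $t=C\sqrt{\log(2m)}$ proves (C.4). A union bound gives all these properties at every leaf with probability $1-o(1)$.

**Regularity.** The function $\phi_{v,i}$ is $O(\Lambda\sqrt m)$, and its first two derivatives are $O(\sqrt m)$. On the support of $\Gamma_v$ we have $\|y\|^2\le\sigma^2D+2W$. So the first two derivatives of $\Gamma_v$ are $O(1)$ in Case I, and $\|\nabla\Gamma_v\|=O(\sqrt m)$ in Case II. Also $\|\nabla A\|\le\sqrt{2J}$, $\|\nabla^2A\|\le1$ and $J\le2\Lambda$. Lemmas C.1(a) and C.3(a) now give (a).

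**Large $y$.** Put $\hat y=y/\|y\|$. Since $\chi'\le0$, $W\ge1$ and $\langle y+\sigma u,\hat y\rangle\ge-\sigma|\langle u,\hat y\rangle|$,

$$\langle\nabla\Gamma_v(y+\sigma u),\hat y\rangle\le C+C\sigma|\langle u,\hat y\rangle|.$$

Here $C$ does not depend on $C_0$. By Lemmas C.1(a) and C.3(c), there is thus a constant $C_\Gamma$, independent of $C_0$, such that

$$\partial_{\rm rad}f_\sigma\ge\tfrac12\min\{\|y\|,C_0\sqrt m\}-C_\Gamma-\max_v\|\nabla(\phi_v)_\sigma(y)\|.\tag{C.5}$$

For $\|y\|\le C_1\Lambda$, every $\langle a_{v,i},y+\sigma u\rangle$ is in the linear range of $\psi$ outside a rare event. Therefore

$$\nabla(\phi_v)_\sigma(y)=b_v+o(1)\qquad(\|y\|\le C_1\Lambda).\tag{C.6}$$

The maximum in (C.5) is thus at most $2\sqrt p+1$ for $\|y\|\le C_1\Lambda$. It is at most $C\Lambda$ for $\|y\|\le C_0\sqrt m$, by (C.4). It is at most $2\sqrt{pm}$ everywhere. Choose $C_0=2(2\sqrt p+C_\Gamma+2)$, and then choose $C_1\ge C_0$ large. We obtain

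$$\partial_{\rm rad}f_\sigma(y,z)\ge1\qquad\text{whenever }\|y\|\ge C_0.\tag{C.7}$$

**Small $y$.** Let $\|y\|\le C_0$. By Lemma A.2, the cutoff in $\Gamma_v(y+\sigma u)$ equals $1$ outside a rare event. The function $\Gamma_v^*$ depends on one linear form and has bounded derivatives. Hence $(\Gamma_v)_\sigma$ and $\Gamma_v^*$ differ by $o(1)$ in value and gradient. By (C.6) and $(\phi_v)_\sigma(0)=0$, the same holds for $(\phi_v)_\sigma$ and $\langle b_v,\cdot\rangle$.

Let $g^*$ be the chain with tilts $\langle b_v,\cdot\rangle$ and gates $\Gamma_v^*$, and put $f^*=V+A+g^*$. By Lemmas C.1(a) and C.3(b), smoothing $f$ in $y$ alone gives the gradient $\nabla f^*+o(1)$, uniformly in $z$. On this region $\nabla f^*$ is $C$-Lipschitz in $z$. Smoothing in $z$ therefore adds an error of at most $C\sigma\sqrt{2Jr_0}=O(\sqrt\iota)$. Thus

$$\nabla f_\sigma=\nabla f^*+o(1).$$

Lemma C.2 verifies (C.2) for $f^*$, and $|\langle b_v,y\rangle|\le H_0/2$. Lemma C.1(b) and (C.7) now prove (c).

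By (C.7), the infimum of $f_\sigma$ may be taken over $\|y\|\le C_0$. There $U_\sigma$ varies by $O(1)$, and the smoothed chain lies in $[-H_{2J}-1,1]$. The function $A_\sigma$ is even and convex, so it is smallest at $0$. This proves (b). $\square$

### C.4 Complexity analysis

**Lemma C.5.** Let $Q=\lfloor c\rho^{-2/p}rm\rfloor$ for a small constant $c$. Consider an algorithm with at most $2^JQ$ queries, which in Case II is a Gaussian-query method with radius $\sigma$. Then some instance with the properties of Lemma C.4 has $\mathbb E\|\nabla f_\sigma(\hat x)\|\ge c_0/4$.

*Proof.* Let $v_1,\dots,v_{2^J}$ be the leaves in order. Divide the queries into consecutive phases of length $Q$. Consider a simulated run in which phase $j$ is answered by the chain truncated at $v_j$. Each such answer is determined by the data of earlier nodes and one measurement of $v_j$, in the sense of Lemma A.4.

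Fix a query in phase $j$ and a node $w$ at or after $v_j$. Condition on the data of all other nodes. The query was produced from at most $Q$ measurements of $w$ if $w=v_j$, and independently of the data of $w$ otherwise. We show that triggering $w$ is rare.

If $w$ is internal, concentration on the sphere gives $\mathbb P(s_w>1/8)\le e^{-cr_0}$.

If $w$ is a leaf, we first find a vector $q$, known to the algorithm, such that outside rare events triggering implies

$$\|q\|\le C\rho,\qquad\langle h_w,q\rangle>\kappa/2.\tag{C.8}$$

- In Case I, let $q$ be the workspace part $y$ of the query. Triggering requires $\|y\|^2\le\sigma^2D+2W\le C\rho^2$ and $\langle h_w,y\rangle>\kappa$.
- In Case II, the workspace part is $q\pm\sigma u$, where $u$ is independent of the centre $q$ and of $h_w$. If $\|q\|^2\ge4W$, Lemma A.2 shows that the cutoff vanishes outside a rare event. The event $\sigma|\langle h_w,u\rangle|>\kappa/2$ is also rare.

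Apply Lemma A.4 to the normalized $\bar y^p$-block of $q$, with $\delta^p=c'/\rho$ for a small constant $c'$. It bounds the probability of (C.8) by $Ce^{-cr/\rho^2}$. By (C.3), $r/\rho^2\ge\min\{r,c/\sigma^2\}\ge c\Lambda/\iota$, so this event is rare.

The simulated output is independent of $e_{\rm root}$, so it too triggers the root only rarely. There are at most $e^\Lambda$ queries and $4e^\Lambda$ nodes. With probability $1-o(1)$, none of these events occurs and Lemma C.4 holds.

On that event, Lemma C.1(c) and induction on the queries show that the true and simulated runs coincide. The output then has $\|\nabla f_\sigma\|\ge c_0/2$. By averaging, some fixed instance satisfying Lemma C.4 produces such an output with probability at least $1/2$. $\square$

*Proof of Theorems 3.3 and 3.4.* Use Case II for Theorem 3.3 and Case I for Theorem 3.4. Fix $\iota$, and take $\ell$ and $\Lambda$ from the theorem. Choose $c_2$ small, then $C_2$ large, then $c_3$ small. Set

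$$m=\min\Big\{n,\Big\lfloor\frac{c_2L_0^2}{\varepsilon^2\Lambda^4}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac d{4p}\Big\rfloor,\qquad\ell'=C_2\Lambda^2\ell,\qquad\sigma=\frac\mu{\ell'}.$$

Let $J$ be the largest integer with $2^J\le c_3\Delta/(\varepsilon\ell'\Lambda)$.

Condition (3.2), with a large constant, gives $J\ge1$ and $cB/\Lambda^4\le m\le B$. It also gives $r\ge\Lambda/\iota$ and $D+2Jr_0\le d$. Moreover, $2^Jmr\le e^\Lambda$, and $\ell\ge\mu$ gives $\sigma\le\iota/\Lambda$. The remaining conditions follow from the definition of $\ell$:

- In Case I, $\sigma^2d\le\sqrt B/(C_2^2\Lambda^4)\le\sqrt m$.
- In Case II, $\sigma^2d\le B/(C_2^2\Lambda^4)\le m$ and $\sigma^2\sqrt d\le1/(C_2^2\Lambda^4)\le\iota/\Lambda$.

Add unused coordinates to reach dimension $d$. Replace each normalized component $F$ by

$$x\longmapsto\frac{8\varepsilon\ell'}{c_0}\,F(x/\ell').$$

Smoothing with radius $\mu$ now corresponds to normalized radius $\sigma$. By Lemma C.4, the Lipschitz constant is at most $C\varepsilon\Lambda^2\sqrt m\le L_0$, and the smoothed gap is at most $C\varepsilon\ell'J2^J\le\Delta$. In Case I, the gradient has Lipschitz constant at most $C\varepsilon\Lambda\sqrt m/\ell'\le\varepsilon\sqrt B/\ell\le L_1$. Thus Assumption 2.1 holds.

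By Lemma C.5, an algorithm with at most $2^JQ$ queries has $\mathbb E\|\nabla f_\mu(\hat x)\|\ge2\varepsilon$ on some such instance. Since $r/\rho^2$ is large, $Q\ge1$. A successful algorithm therefore has

$$T_{\mathcal{SZO}}>2^JQ\ge\frac c{\Lambda^7}\cdot\frac{dB\Delta}{\varepsilon\ell}\,\rho^{-2/p}.$$

Finally, $\rho=1$ in Case II, and $\rho\le\max\{1,\mu\sqrt d/\ell\}$ in Case I. $\square$
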